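# Self-Tuning Gossip Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fastest randomized gossip algorithm on a graph is found by solving a semidefinite program (SDP), and the standard distributed method for solving it computes many averages along the way. We ask whether the nodes can skip this step and learn whom to call from the values they exchange anyway. In our algorithm, a node either calls a random neighbor or repeats a recent exchange, chosen in proportion to the squared difference that it revealed. The rule has no parameters and sends no extra messages.**

**Consider the asynchronous time model on a connected graph with $n$ nodes and maximum degree $\Delta$, and let $\gamma^*$ be the optimal rate given by the SDP. We show that the $\epsilon$-averaging time is $O\big((1/\gamma^*+\sqrt{\Delta/\gamma^*})\log^4 n\,\log\epsilon^{-1}\big)$.**

**For $\epsilon=1/2$, and among algorithms that change values only by pairwise averaging, both terms are necessary up to polylogarithmic factors. The first is necessary on every graph. The second is necessary on some graph for every order of $\Delta$ and $\gamma^*$, provided that nodes do not know in advance where their links lead.**

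***Index Terms*—Distributed averaging, gossip, reinforcement, semidefinite programming, spectral gap.**

## I. Introduction

In a gossip algorithm, each node repeatedly calls a neighbor, and the two replace their values by the average. The speed of convergence depends heavily on whom the nodes call. Boyd, Ghosh, Prabhakar, and Shah [1] showed that the best fixed calling probabilities solve an SDP. They also gave a distributed subgradient method with which a network can tune itself toward these probabilities. Every iteration of that method uses averaging as a subroutine, so it does not help a network that needs only one average.

Each exchange, however, already tells two nodes how far apart their values were. *Is this information enough for the network to tune itself during a single run?*

As an example, take two rooms with $n/2$ sensors each. All sensors in a room are linked, and each also has one link to the other room. With uniformly random calls, averaging takes time of order $n$. With the optimal probabilities it takes constant time, but these probabilities require each sensor to know which of its links leaves the room. We show that sensors that know nothing can finish in time $\sqrt n$, up to logarithmic factors, and that this is best possible. The same rule works on every connected graph.

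### A. Problem Formulation and Definitions

Let $G=(V_G,E)$ be a connected graph on $n\ge2$ nodes, with degrees $d_i\le\Delta$. Node $i$ holds a real number $x_i(t)$, and $x_{\rm ave}$ is the mean of the initial values. Logarithms are natural.

- **Time model**: We use the asynchronous model of [1], in absolute time. The nodes have independent rate 1 Poisson clocks. When its clock ticks, a node calls one neighbor, and both adopt the average of their two values. We call this an *exchange*.

- **Energy**: For an edge $e=\{i,j\}$, oriented arbitrarily, put $\nabla_e y=(y_i-y_j)/\sqrt2$ and $r_e(t)=(\nabla_e x(t))^2$. An exchange on $e$ at time $t$ lowers
$$V(t)=\|x(t)-x_{\rm ave}\mathbf 1\|^2$$
by exactly $r_e(t-)$. We call this amount the *energy* of the exchange. Both participants know it.

- **Algorithm $\mathcal A(P)$**: Here $P$ is a stochastic matrix supported on $E$, and $i$ calls $j$ with probability $P_{ij}$. The *rate* of $P$ and the optimal rate are
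$$\gamma(P)=\min_{y\perp\mathbf 1,\ \|y\|=1}\ \sum_{i,j}P_{ij}(\nabla_{ij}y)^2,\qquad \gamma^*=\max_P\gamma(P).\tag{1}$$
In the notation of [1], $\gamma(P)=n(1-\lambda_2(W))$, where $W$ is the expected update matrix. Thus computing $\gamma^*$ is the SDP of that paper. The *natural* algorithm has $P^{\rm nat}_{ij}=1/d_i$ on edges.

- **Algorithm $\mathcal R$**: When its clock ticks, a node does one of the following, each with probability $1/2$.
  1. *Probe.* It calls a uniformly random neighbor.
  2. *Recall.* It draws $k\ge1$ with probability $1/(k(k+1))$. Among the exchanges in which it took part during the last $2^k$ time units, as caller or callee, it picks one with probability proportional to its energy. It calls that partner again. If there is no such exchange of positive energy, it calls a uniformly random neighbor.

  A node needs a record of its own exchanges and a timer. It needs no common clock and no knowledge of $n$, $\Delta$, or $\gamma^*$.

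- **Quantity of interest**: As in [1], the $\epsilon$-averaging time is
$$T_{\rm ave}(\epsilon)=\sup_{x(0)}\inf\Big\{t:\Pr\big(\|x(t)-x_{\rm ave}\mathbf 1\|\ge\epsilon\|x(0)\|\big)\le\epsilon\Big\}.$$

We will use the crude bounds
$$1/(2n^2)\le\gamma^*\le2.\tag{2}$$
The upper bound holds because the quadratic form in (1) has trace $n$. For the lower bound, let each node other than the root call its parent in a spanning tree. A unit vector $y\perp\mathbf 1$ has two entries that differ by at least $n^{-1/2}$. Apply the Cauchy–Schwarz inequality along the tree path between them.

### B. Previous Results

Our benchmark is the following result.

*Theorem 1 ([1]):* Counted in clock ticks, the $\epsilon$-averaging time of $\mathcal A(P)$ lies between $0.5$ and $3$ times $\log\epsilon^{-1}/\log\lambda_2(W)^{-1}$.

In absolute time, the best algorithm of this class therefore takes about $(1/\gamma^*)\log\epsilon^{-1}$. The subgradient method of [1] approaches the optimal $P$ asymptotically, and each of its steps computes an approximate eigenvector by the method of [2]. Can *et al.* [3] use probabilities based on effective resistances, which are also computed beforehand. Without preprocessing, one has the natural algorithm. It satisfies $\gamma(P^{\rm nat})\ge\gamma^*/\Delta$, and this loss of $\Delta$ can occur.

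The closest adaptive scheme is greedy gossip with eavesdropping [4], in which a node calls the neighbor whose value differs most from its own; see also [5]. It requires each node to know the current values of all its neighbors. In our model, a node sees one neighbor per exchange. For rumor spreading, adaptive calls can bypass bottlenecks [6], [7], but those algorithms use node identifiers and large messages. Bandit methods have been used to select coordinates in centralized optimization [8]. We know of no earlier guarantee relative to $\gamma^*$, beyond that of the natural algorithm, for a rule that sees only its own exchanges.

Several ingredients below are borrowed.

- Choosing an action in proportion to its accumulated reward is the Erev–Roth rule [9], analyzed in [10]. Mixing it with uniform exploration is standard for bandits [11].
- Lemma 2 adapts an argument of Jones for projection pursuit [12].
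- Lemma 4 uses the PAC-Bayesian method with Gaussian smoothing [13], [14].
- Lemma 6 is a case of Gao's union bound [15], with the proof of [16].
- The Gaussian rounding in Section IV-A is that of [17].

### C. Our Results

*Theorem 2:* There is an absolute constant $C$ with the following property. On every connected graph and for every $x(0)$, algorithm $\mathcal R$ satisfies
$$\mathbb E V(t)\le 2e^{-t/T}V(0),\qquad T=C\Big(\frac1{\gamma^*}+\sqrt{\frac{\Delta}{\gamma^*}}\Big)\log^4n.\tag{3}$$
Consequently, $T_{\rm ave}(\epsilon)\le4T\log\epsilon^{-1}$ for $0<\epsilon\le1/2$. Also, $\mathbb EV(t)\le e^{-\gamma(P^{\rm nat})t/2}V(0)$.

Thus $\mathcal R$ matches the SDP optimum up to a factor $O(\log^4n)$ whenever $\Delta\le1/\gamma^*$. On every graph, (3) improves on the guarantee $\Delta/\gamma^*$ by a factor $\Omega(\sqrt\Delta/\log^4n)$.

The next two results show that neither term in (3) can be removed. They concern algorithms that act at clock ticks and change values only by exchanges.

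*Theorem 3:* On every connected graph, any rule for choosing whom to call, even one with complete knowledge of the graph and the values, has
$$T_{\rm ave}(1/2)\ge\frac1{24\,\gamma^*\log(2\Delta)}.$$

For the second term, each node numbers its links by *ports*, and a call is made by naming a port. An algorithm is *uninformed* if it is not given the port numbering. It may still know $G$, $x(0)$, and the endpoints and ports of all past exchanges in the network. Algorithm $\mathcal R$ is uninformed, and so is any version of it that attaches extra messages to its calls.

*Theorem 4:* For all integers $m,q\ge2$, there is a graph on $mq$ nodes with $\Delta\in\{m,m+1\}$ and $q^{-2}\le\gamma^*\le8q^{-2}$ on which every uninformed algorithm has, for some port numbering,
$$T_{\rm ave}(1/2)\ge\frac1{125}\sqrt{\frac{\Delta}{\gamma^*}}.$$

Section II derives two properties of the recall step, which Section III uses to prove Theorem 2. Theorems 3 and 4 are proved in Section IV. Section V gives applications.

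## II. Properties of the Recall Step

We show that $V$ must fall appreciably during a time window of suitable length. If it does not, then $x$ stays close to its starting point (Lemma 2), while its time average is nearly constant across the links that the optimal $P$ uses (Lemma 5). By (1), these two facts are incompatible.

Subtracting a constant, assume $x_{\rm ave}=0$. Let $p_{ij}(t)$ be the probability that $i$ calls $j$ if it ticks at time $t$, given the past. Define
$$H_i(t)=\sum_jp_{ij}(t)\,r_{ij}(t-),\qquad H=\sum_iH_i,\qquad Q(y)=\sum_i\frac1{d_i}\sum_{j\sim i}(\nabla_{ij}y)^2 .$$
Since $H$ is the expected rate of decrease of $V$, and half of all calls are probes,
$$\mathbb E[V(t)-V(t')]=\mathbb E\int_t^{t'}H(u)\,du,\qquad H(u)\ge\tfrac12Q(x(u-)).\tag{4}$$
This proves the last claim of Theorem 2. Because $\gamma(P^{\rm nat})\ge\gamma^*/\Delta$, it also proves (3) for bounded $n$. From now on, $n$ exceeds a large absolute constant and $\ell=\log n$. The letter $C$ denotes absolute constants that may change from line to line.

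**The optimal weights.** Fix an optimal $P$ and put $c_e=P_{ij}+P_{ji}$ for $e=\{i,j\}$. Then $c_e\le2$ and $\sum_ec_e=n$. These weights appear only in the analysis.

**The window.** Fix $\tau=2^k$ with
$$100\ell\le\tau\le200\Delta\ell.\tag{5}$$
A tick leads to a recall with this value of $k$ with probability $\kappa=1/(2k(k+1))$, and $\kappa^{-1}\le C\ell^2$.

Fix a time $a\ge\tau$ and move the time origin to $a$. Until Section III-C, all expectations are conditional on the history up to this origin. Assume that $V_0=V(0)>0$, and set
$$D=V(-\tau)-V(\tau),\qquad F=\mathbb ED+\tau Q(x(0)),\qquad\theta=n^{-20}V_0 .$$
Let $w_e(t)$ be the total energy of the exchanges on $e$ during $(0,t]$. Let $G_i(t)$ be the total energy of the exchanges involving $i$ during $(-\tau,t]$. For $t\in[0,\tau]$ we have $w_e(t)\le V_0$ and $r_e(t)\le V_0$. Moreover, $\sum_iG_i(\tau)=2D$.

For $0<t\le\tau$, the interval $(t-\tau,t)$ contains $(0,t)$ and lies in $(-\tau,t)$. Hence, with $0/0=0$,
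$$p_{ij}(t)\ge\kappa\,\frac{w_{ij}(t-)}{G_i(t-)}.\tag{6}$$

**Marked probes.** For $e=\{i,j\}$, put $d_e=\min\{d_i,d_j\}$, and designate an endpoint of that degree. Its probes along $e$ are called *marked*. They form a Poisson process of rate $1/(2d_e)$. Let $N_e$ be their number in $(0,\tau]$.

Let $\Omega$ be the event that every node ticks at most $3\tau$ times in $(0,\tau]$, and that $d_eN_e\le300\Delta\ell$ for every $e$. A Poisson variable with mean at most $\mu$ exceeds $3\mu$ with probability at most $e^{-\mu}$. So (5) and a union bound give
$$\Pr(\Omega^c)\le n^{-98}.\tag{7}$$

### A. Reinforcement

The first lemma says that a link that has produced energy cannot continue to offer it for long without being used.

*Lemma 1:*
$$\sum_ec_e\,\mathbb E\int_0^\tau\min\{w_e(t),r_e(t)\}\,dt\le C\ell^3\,\mathbb ED+n\theta\tau .$$

*Proof:* Fix $e=\{i,j\}$ and let $U(t)=\log(\theta+w_e(t))$. Both $U$ and $G_i$ are nondecreasing, so
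$$\int_0^\tau G_i(t-)\,dU(t)\le G_i(\tau)\log(1+n^{20}).$$
A call from $i$ to $j$ raises $U$ by $\log(1+r_e/(\theta+w_e))$. By (6), the expectation of the left side is at least
$$\kappa\,\mathbb E\int_0^\tau w_e\log\Big(1+\frac{r_e}{\theta+w_e}\Big)dt .$$
When $w_e\ge\theta$, the integrand is at least $w_e\log(1+r_e/(2w_e))\ge\frac13\min\{w_e,r_e\}$. When $w_e<\theta$, the minimum is less than $\theta$. Therefore
$$\mathbb E\int_0^\tau\min\{w_e,r_e\}\,dt\le C\ell\kappa^{-1}\,\mathbb EG_i(\tau)+\theta\tau .$$
Multiply by $P_{ij}$ and sum over the ordered pairs $(i,j)$. □

### B. Displacement

A long product of projections can move a vector far while barely shortening it. Recalls prevent this, because the links that moved $x$ continue to be called.

*Lemma 2:*
$$\frac1\tau\int_0^\tau\mathbb E\|x(u)-x(0)\|^2\,du\le C\ell\,\mathbb ED+n^{-90}V_0 .$$

*Proof:* Let the exchanges in $(0,u]$ have edges $e_m$ and energies $\rho_m$. The $m$th exchange changes $x$ by a vector whose inner product with any $y$ is $\pm\sqrt{\rho_m}\,\nabla_{e_m}y$. Hence
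$$|\langle x(0)-x(u),x(u)\rangle|\le\sum_m\sqrt{\rho_m\,r_{e_m}(u)} .$$
On $\Omega$, node $i$ is the caller in at most $3\tau$ of these exchanges. By the Cauchy–Schwarz inequality and (6), for almost every $u$ these calls contribute at most
$$\Big(3\tau\sum_jw_{ij}(u)r_{ij}(u)\Big)^{1/2}\le\big(3\tau\,G_i(\tau)H_i(u)/\kappa\big)^{1/2}.$$
The sum of these bounds over $i$ is at most $(6\tau DH(u)/\kappa)^{1/2}$. So, on $\Omega$,
$$\begin{aligned}\|x(u)-x(0)\|^2&=V_0-V(u)-2\langle x(0)-x(u),x(u)\rangle\\&\le D+\sqrt{6/\kappa}\,\big(D+\tau H(u)\big).\end{aligned}$$
Off $\Omega$, the left side is at most $4V_0$. Now average over $u$ and take expectations. Use (7) and the bound $\mathbb E\int_0^\tau H\le\mathbb ED$, which follows from (4). □

## III. Upper Bound on the Averaging Time

Suppose that a link has $r_e\approx\sigma^2$ for a time $h\le d_e$. It is probed during that time with probability about $h/d_e$. Lemma 1 then suggests an energy gain of about $h\sigma^2$, for an expected gain of $(h\sigma)^2/d_e$. This quadratic dependence on $h$ is the source of the square root in (3).

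This reasoning has a gap: the values react to the probes, and a large difference could vanish as soon as it is found. We close the gap by bounding how strongly the state $x(u)$ can be correlated with the probes.

### A. Decoupling the Values From the Probes

Define the positive definite quadratic form
$$B(y)=Q(y)+\|y\|^2/\Delta .$$
We write $B$ also for its matrix.

*Lemma 3:* For every edge $e$ and every vector $y$,
$$(\nabla_ey)^2\le\frac{8\Delta}{d_e}B(y).\tag{8}$$
Moreover,
$$\int_0^\tau\mathbb E\,B(x(u)-x(0))\,du\le C\ell^2F+n^{-80}V_0.\tag{9}$$

*Proof:* Average the inequality $y_i^2\le2(y_i-y_j)^2+2y_j^2$ over the neighbors $j$ of $i$. This gives
$$y_i^2\le4Q(y)+\frac2{d_i}\|y\|^2\le\frac{4\Delta}{d_i}B(y).$$
Since $(\nabla_{ij}y)^2\le y_i^2+y_j^2$, we obtain (8).

By (4), $Q(x(u)-x(0))\le4H(u)+2Q(x(0))$ for almost every $u$. The expected integral of the right side is at most $4F$. The other part of $B$ is bounded by Lemma 2, using $\tau/\Delta\le200\ell$. □

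Fix a level $s>0$, which may depend on the history up to time $0$. Define
$$\eta_e(t)=1\{d_er_e(t)\ge s\},\qquad\eta'_e(t)=1\{d_er_e(t)\ge s/4\}.$$
Let $X_e(u)$ count the marked probes of $e$ at times $t\in(0,u]$ with $\eta_e(t-)=1$. This counting process has compensator
$$\Lambda_e(u)=\frac1{2d_e}\int_0^u\eta_e(t)\,dt .$$

*Lemma 4:* For each $u\in[0,\tau]$,
$$\begin{aligned}\mathbb E\sum_ec_e\Lambda_e(u)\eta_e(u)\le{}&4\,\mathbb E\sum_ec_eX_e(u)\big(\eta'_e(u)+2n^{-20}\big)\\&+\frac{C\ell\Delta}{s}\,\mathbb E\,B(x(u)-x(0)).\end{aligned}$$

*Proof:* For a fixed vector $y$, put
$$b_e(y)=\frac{c_e}2\,1\{d_e(\nabla_ey)^2\ge s\},\qquad\Psi(y)=\sum_eb_e(y)\Big(\tfrac12\Lambda_e(u)-X_e(u)\Big).$$
The processes $X_e$ have no common jumps, so
$$\exp\sum_e\big[(1-e^{-b_e})\Lambda_e-b_eX_e\big]$$
is a martingale with mean 1. Since $b_e\in[0,1]$, we have $1-e^{-b_e}\ge b_e/2$. Thus $\mathbb Ee^{\Psi(y)}\le1$ for every fixed $y$.

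*Passing to the random vector $x(u)$:* Let $\mu_z$ be the Gaussian law with mean $z$ and covariance $\beta B^{-1}$, where $\beta=s/(1280\ell\Delta)$. The relative entropy of $\mu_{x(u)}$ with respect to $\mu_{x(0)}$ is $B(x(u)-x(0))/(2\beta)$. For each realization, the variational inequality for relative entropy gives
$$\int\Psi\,d\mu_{x(u)}\le\frac{B(x(u)-x(0))}{2\beta}+\log\int e^{\Psi}\,d\mu_{x(0)} .$$
The measure $\mu_{x(0)}$ is fixed by the conditioning. By Jensen's inequality and Fubini's theorem, the last term has expectation at most 0. Hence
$$\mathbb E\int\Psi\,d\mu_{x(u)}\le\frac{640\ell\Delta}{s}\,\mathbb E\,B(x(u)-x(0)).\tag{10}$$

*Removing the smoothing:* Let $Z$ have law $\mu_0$, the centered Gaussian. By (8),
$$\operatorname{Var}(\nabla_eZ)=\beta\sup_{y\ne0}\frac{(\nabla_ey)^2}{B(y)}\le\frac{s}{160\,\ell\,d_e}.$$
If $\eta_e(u)=1$, then by symmetry $|\nabla_e(x(u)+Z)|\ge\sqrt{s/d_e}$ with probability at least $1/2$. If $\eta'_e(u)=0$, the same event requires $|\nabla_eZ|\ge\frac12\sqrt{s/d_e}$, which has probability at most $2n^{-20}$. Therefore
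$$\frac{c_e}4\,\eta_e(u)\le\int b_e\,d\mu_{x(u)}\le\frac{c_e}2\big(\eta'_e(u)+2n^{-20}\big).$$
In (10), use the lower bound for the terms containing $\Lambda_e$ and the upper bound for the terms containing $X_e$. Multiplying by 8 gives the lemma. □

### B. The Time-Averaged Vector

Let $\bar x=\tau^{-1}\int_0^\tau x(u)\,du$.

*Lemma 5:*
$$\mathbb E\sum_ec_e(\nabla_e\bar x)^2\le\frac{C\Delta\ell^5}{\tau^2}\,F+n^{-15}V_0 .$$

*Proof:* Use the levels $s=\theta,4\theta,\dots,4^{M-1}\theta$, where $M$ is the least integer with $4^M\theta>nV_0$. Then $M\le C\ell$. We add a subscript $s$ to the quantities in Lemma 4.

Since $d_er_e(t)\le nV_0$, summing a geometric series gives
$$\sqrt{r_e(t)}\le\sqrt\theta+\sum_s\sqrt{s/d_e}\;\eta_{e,s}(t).$$
We also have the identity
$$\Big(\int_0^\tau\eta_{e,s}(u)\,du\Big)^2=4d_e\int_0^\tau\Lambda_{e,s}(u)\eta_{e,s}(u)\,du .$$
Now $\tau|\nabla_e\bar x|\le\int_0^\tau\sqrt{r_e}$, so the Cauchy–Schwarz inequality yields
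$$\tau^2(\nabla_e\bar x)^2\le(M+1)\Big[\tau^2\theta+4\sum_ss\int_0^\tau\Lambda_{e,s}\eta_{e,s}\,du\Big].\tag{11}$$
Multiply by $c_e$, sum over $e$, take expectations, and apply Lemma 4 for each $s$ and $u$. Three sums must be bounded.

*The terms with $X_e\eta'_e$:* A marked probe at time $t\le u$ is counted in $X_{e,s}(u)\eta'_{e,s}(u)$ only if $s\le4d_e\min\{r_e(t-),r_e(u)\}$. Its energy $r_e(t-)$ is at most $w_e(u)$. The levels below any number $z$ sum to at most $4z/3$, so
$$\sum_ss\,X_{e,s}(u)\eta'_{e,s}(u)\le6\,d_eN_e\min\{w_e(u),r_e(u)\}.$$
On $\Omega$ we have $d_eN_e\le300\Delta\ell$. By Lemma 1, the contribution of $\Omega$, after summing over $e$ and integrating over $u$, is at most
$$C\Delta\ell\,\big(\ell^3\,\mathbb ED+n\theta\tau\big).$$

*The error terms:* For every realization,
$$\sum_ss\,X_{e,s}(u)\le\tfrac43d_ew_e(u)\le2nV_0 .$$
By (7), the event $\Omega^c$ and the terms with $2n^{-20}$ together contribute at most $C\tau n^{-18}V_0$.

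*The terms with $B$:* The factor $s$ cancels, and there are $M$ levels. By (9), the contribution is at most
$$C\Delta\ell^2\big(\ell^2F+n^{-80}V_0\big).$$

Substitute these bounds in (11), and use $\sum_ec_e=n$ and $\Delta\ell\le n\tau$. We obtain
$$\tau^2\,\mathbb E\sum_ec_e(\nabla_e\bar x)^2\le C\Delta\ell^5F+C\ell\tau^2n^{-18}V_0 .$$
For large $n$, this is the claim. □

### C. Proof of Theorem 2

Since $\bar x\perp\mathbf 1$, the definition (1) gives $\gamma^*\|\bar x\|^2\le\sum_ec_e(\nabla_e\bar x)^2$. By convexity,
$$V_0\le2\|\bar x\|^2+\frac2\tau\int_0^\tau\|x(u)-x(0)\|^2\,du .$$
Take expectations and apply Lemmas 2 and 5. By (2), the error terms total at most $V_0/2$, and they can be moved to the left side. Thus
$$V_0\le KF,\qquad K=C\Big(\ell+\frac{\Delta\ell^5}{\gamma^*\tau^2}\Big)\ge1.\tag{12}$$
This inequality also holds when $V_0=0$.

Return to the original time origin and let $v(t)=\mathbb EV(t)$. Averaging (12) over the history gives, for every $a\ge\tau$,
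$$v(a)\le K\big[v(a-\tau)-v(a+\tau)+\tau\,\mathbb EQ(x(a))\big].$$
Given $t\ge0$, (4) shows that some $a\in[t+\tau,t+2\tau]$ satisfies
$$\tau\,\mathbb EQ(x(a))\le2\big[v(t+\tau)-v(t+2\tau)\big].$$
Since $v$ is nonincreasing, it follows that $v(t+3\tau)\le3K[v(t)-v(t+3\tau)]$. Iterating gives
$$v(t)\le2\,v(0)\,e^{-t/(18K\tau)}.$$

It remains to choose $\tau$. Take the power of two in $[\tau_0,2\tau_0)$, where
$$\tau_0=100\ell\min\big\{\Delta,\sqrt{2\Delta/\gamma^*}\big\}.$$
By (2), this choice satisfies (5). Moreover,
$$K\tau=C\Big(\ell\tau+\frac{\Delta\ell^5}{\gamma^*\tau}\Big)\le C\ell^4\Big(\frac1{\gamma^*}+\sqrt{\frac\Delta{\gamma^*}}\Big),$$
which proves (3).

Finally, Markov's inequality bounds the probability of a relative error of at least $\epsilon$ by $2\epsilon^{-2}e^{-t/T}$. For $\epsilon\le1/2$ and $t\ge4T\log\epsilon^{-1}$, this is at most $\epsilon$. □

*Remark:* The proof uses only the probes and inequality (6), for one window satisfying (5). If an upper bound $N\ge n$ is known, nodes may therefore discard records older than $200N\log N$ time units.

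## IV. Lower Bounds on the Averaging Time

Both lower bounds use the following known inequality [15], [16]. It is deterministic, so it applies however the edges are chosen.

*Lemma 6:* Suppose that exchanges on $e_1,\dots,e_k$ take a nonzero vector $f$ to a vector of norm at most $\|f\|/2$. Then
$$S:=\frac1{\|f\|^2}\sum_{m=1}^k(\nabla_{e_m}f)^2\ge\frac13 .$$

*Proof:* Let $\|f\|=1$. Let the final vector be $g$, with norm $z$, and let the energies of the exchanges be $\rho_m$. Then $\sum_m\rho_m=1-z^2$, and
$$1-z\le\langle f,f-g\rangle\le\sum_m\sqrt{\rho_m}\,|\nabla_{e_m}f|\le\sqrt{(1-z^2)S}.$$
Hence $S\ge(1-z)/(1+z)\ge1/3$. □

Start from $x(0)=f\perp\mathbf 1$, and let $S(t)$ be this sum over the exchanges up to time $t$. If the relative error at time $t$ is below $1/2$ with probability at least $1/2$, then
$$\mathbb ES(t)\ge1/6.\tag{13}$$

### A. Proof of Theorem 3

Let $Y$ range over the positive semidefinite matrices with trace 1 and $Y\mathbf 1=0$. Let $g$ be a centered Gaussian vector with covariance $Y$. The minimax theorem, applied to (1), gives
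$$\gamma^*=\min_Y\sum_i\max_{j\sim i}\mathbb E(\nabla_{ij}g)^2 .$$
Fix a minimizing $Y$.

A centered Gaussian variable $\xi$ with variance at most $\sigma^2$ satisfies $\mathbb Ee^{\xi^2/(4\sigma^2)}\le\sqrt2$. So the largest square among at most $\Delta$ such variables has mean at most $4\sigma^2\log(2\Delta)$. Since $\mathbb E\|g\|^2=1$, some nonzero realization $f\perp\mathbf 1$ of $g$ satisfies
$$\sum_i\max_{j\sim i}(\nabla_{ij}f)^2\le4\gamma^*\log(2\Delta)\,\|f\|^2 .$$
Each node makes at most $t$ calls on average by time $t$. Hence $\mathbb ES(t)\le4\gamma^*t\log(2\Delta)$ under any rule, and (13) completes the proof. □

### B. Proof of Theorem 4

Arrange $q$ cliques of size $m$ in a row, and join corresponding nodes of consecutive cliques by *cross edges*. This graph has $n=mq$ nodes, each of degree $m$ or $m+1$. Let $f_i$ be the index of the clique containing $i$, minus $(q+1)/2$. Then $f\perp\mathbf 1$ and
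$$\|f\|^2=n(q^2-1)/12\ge nq^2/16 .$$
Also, $(\nabla_ef)^2$ equals $1/2$ on cross edges and $0$ on all other edges.

*The optimal rate:* Using $f$ in (1) gives $\gamma^*\le8/q^2$. Conversely, let each node use each of its clique edges with probability $1/(2(m-1))$, and each of its cross edges with probability at least $1/4$. The form in (1) then dominates a Kronecker sum of a clique Laplacian and a path Laplacian. Their spectral gaps are $m/(2(m-1))$ and $\sin^2(\pi/(2q))$. Hence $\gamma^*\ge1/q^2$.

*Counting cross exchanges:* Choose the port numberings independently and uniformly at random. Given the history, the unused ports of a node are matched uniformly with its unused edges.

Call a node *busy* if at least $m/2$ of its ports have been used, and let $Z(t)$ be the number of busy nodes. Each exchange uses two ports, so $\mathbb EZ(t)\le4nt/m$. If a node that is not busy calls an unused port, it finds a cross edge with probability at most $4/m$.

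Let $J(t)$ be the number of distinct cross edges used by time $t$. On average, callers that are not busy discover at most $4nt/m$ of them. Busy callers discover at most $2Z(t)$. Thus $\mathbb EJ(t)\le12nt/m$.

At time $t$, cross exchanges occur at rate at most $2J(t)+Z(t)+4n/m$. Their expected number up to time $t$ is therefore at most $(14t^2+4t)n/m$, and
$$\mathbb ES(t)\le\frac{8(14t^2+4t)}{mq^2}.$$
At $t=q\sqrt m/100$ this is less than $1/6$, because $mq^2\ge8$. So (13) fails for some port numbering, and for that numbering $T_{\rm ave}(1/2)\ge q\sqrt m/100$. Since $\sqrt{\Delta/\gamma^*}\le q\sqrt{3m/2}$, the theorem follows. □

## V. Applications

### A. Multihop Wireless Networks

For sensors placed uniformly at random and densely enough, it is shown in [1] that the natural algorithm has the optimal order. This can fail when sensors are clustered. The next result makes no assumption on their placement.

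*Corollary 1:* On a connected graph of diameter $L$, algorithm $\mathcal R$ satisfies, for $0<\epsilon\le1/2$,
$$T_{\rm ave}(\epsilon)\le C\Big(1+\frac{\sqrt\Delta\,\log n}{L}\Big)\log^4n\cdot\frac{\log\epsilon^{-1}}{\gamma^*}.$$

*Proof:* By Theorem 2, it suffices to show that $\gamma^*\le5\phi^2$, where $\phi=4\log n/L$. By (2), we may assume $\phi\le1$.

Take nodes $u,v$ at distance $L$, and put $g_i=e^{-\phi\,{\rm dist}(i,u)}$ and $g'_i=e^{-\phi\,{\rm dist}(i,v)}$. Adjacent nodes satisfy $|g_i-g_j|\le2\phi g_i$. So for any $P$, the form in (1) is at most $2\phi^2\|g\|^2$ at $g$, and likewise for $g'$. Also, $\langle g,g'\rangle\le n^{-3}$ and $\|g\|,\|g'\|\ge1$.

Choose $\alpha>0$ so that $y=g-\alpha g'$ is orthogonal to $\mathbf 1$, and put $A=\|g\|^2+\alpha^2\|g'\|^2$. Then $\|y\|^2\ge(1-n^{-3})A$, while the form at $y$ is at most $4\phi^2A$. □

**Implication.** If a network spans at least $\sqrt\Delta$ hops, solving the SDP gains at most a factor $O(\log^5n)$ over $\mathcal R$.

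### B. Clustered Networks

The table gives orders of magnitude for networks built from cliques of size $m$. The last column is the time $T$ in (3), without the factor $\log^4n$.

| Network | $1/\gamma(P^{\rm nat})$ | $1/\gamma^*$ | Algorithm $\mathcal R$ |
|---|---|---|---|
| Two cliques joined by one edge | $m^2$ | $m$ | $m$ |
| Two cliques joined by a perfect matching | $m$ | $1$ | $\sqrt m$ |
| The row of $q$ cliques in Section IV-B | $mq^2$ | $q^2$ | $q^2+q\sqrt m$ |

The last two rows follow from Section IV-B and the bound $\gamma(P^{\rm nat})\ge\gamma^*/\Delta$, with $f$ as a test vector.

For the first row, the vector equal to $\pm1$ on the two cliques gives $\gamma^*=O(1/m)$ and $\gamma(P^{\rm nat})=O(1/m^2)$. For the converse, let each end of the bridge call across it with probability $1/2$, and let all other calls be uniform within the cliques. The form in (1) then bounds, up to a constant, both the squared deviations within the cliques and the squared difference of the two clique means. Hence $\gamma^*=\Omega(1/m)$.

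By Theorems 3 and 4, every entry in the last column is optimal among uninformed algorithms at $\epsilon=1/2$, up to polylogarithmic factors.

## VI. Conclusion

The differences that nodes observe while averaging are enough to tune the algorithm. Repeating exchanges in proportion to their energy achieves the rate of the SDP, up to a polylogarithmic factor and an additional time $\sqrt{\Delta/\gamma^*}$ for finding the useful links. In the worst case, extra messages cannot remove this additional time.

The results assume a fixed graph, exact arithmetic, and the asynchronous model. We do not claim that the factor $\log^4n$ is sharp. The lower bounds do not address the dependence on $\epsilon$, and they do not cover algorithms that update values by means other than pairwise averaging. It remains open whether the cost of finding the links can be paid once, rather than once for each constant-factor reduction of the error.

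## References

[1] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, pp. 2508–2530, 2006.

[2] D. Kempe and F. McSherry, "A decentralized algorithm for spectral analysis," in *Proc. ACM STOC*, 2004, pp. 561–568.

[3] B. Can, S. Soori, N. S. Aybat, M. Mehri Dehnavi, and M. Gürbüzbalaban, "Randomized gossiping with effective resistance weights: Performance guarantees and applications," arXiv:1907.13110.

[4] D. Üstebay, B. N. Oreshkin, M. J. Coates, and M. G. Rabbat, "Greedy gossip with eavesdropping," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[5] M. Costantini, N. Liakopoulos, P. Mertikopoulos, and T. Spyropoulos, "Pick your neighbor: Local Gauss–Southwell rule for fast asynchronous decentralized optimization," in *Proc. IEEE CDC*, 2022.

[6] K. Censor-Hillel, B. Haeupler, J. Kelner, and P. Maymounkov, "Global computation in a poorly connected world: Fast rumor spreading with no dependence on conductance," in *Proc. ACM STOC*, 2012, pp. 961–970.

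[7] B. Haeupler, "Simple, fast and deterministic gossip and rumor spreading," arXiv:1210.1193.

[8] F. Salehi, P. Thiran, and L. E. Celis, "Coordinate descent with bandit sampling," in *Proc. NeurIPS*, 2018.

[9] I. Erev and A. E. Roth, "Predicting how people play games: Reinforcement learning in experimental games with unique, mixed strategy equilibria," *Amer. Econ. Rev.*, vol. 88, 1998.

[10] A. W. Beggs, "On the convergence of reinforcement learning," *J. Econ. Theory*, vol. 122, 2005.

[11] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[12] L. K. Jones, "On a conjecture of Huber concerning the convergence of projection pursuit regression," *Ann. Statist.*, vol. 15, 1987.

[13] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

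[14] Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, and P. Auer, "PAC-Bayesian inequalities for martingales," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[15] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 052331, 2015.

[16] R. O'Donnell and R. Venkateswaran, "The quantum union bound made easy," arXiv:2103.07827.

[17] A. Louis, P. Raghavendra, and S. Vempala, "The complexity of approximating vertex expansion," in *Proc. IEEE FOCS*, 2013.
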